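# Minimax Rates for Misspecified Off-Policy RL from Response Groups without Behavior Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gibbs-Gap Policy Optimization (GGPO) trains on groups of $m$ responses per prompt and never evaluates the behavior policy. Its reward guarantee multiplies approximation error by the coverage constant $C$, however large the groups are. We determine how much of this factor can be removed. We consider one training round with deterministic rewards in $[0,1]$, temperature $\beta\le1/4$, and $M$ candidate policies with coverage $C$ and adjusted-reward range at most two. Suppose that some candidate's adjusted rewards have expected range at most $\alpha$ over $k$ behavior responses. With $n$ prompts and an arbitrary unknown behavior policy, the minimax regularized gap to the best covered policy is, up to universal constants,

$$
\min\left\{1,\ \alpha+\frac{C\alpha}{\min\{k,\ m^2,\ m\log(2+n\alpha/\log M)\}}+\Big(1+\frac Cm\Big)\frac{\log M}{n}\right\}.
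$$

A signed loss built from overlaps of adjusted-reward intervals attains this rate. For $k=\infty$, small $\alpha$ and unlimited prompts, the optimal coefficient of $\alpha$ is $1+C/m^2$. In the same regime, GGPO incurs a coefficient of order $C$ at every group size.

## 1 Introduction

Group-based methods for reinforcement learning with verifiable rewards (RLVR) score several responses to each prompt and train on the differences between them. The responses often come from a behavior policy $b$ other than the learner, such as an old checkpoint or a separate inference engine. Importance weights correct for this, but they require behavior probabilities and can vary widely on long responses.

Zhang and Zhang (2026) propose GGPO as a way to do without these weights. GGPO minimizes a group loss $L_m$ that measures variation in KL-adjusted rewards. Their Proposition 6 compares the reward $J(\pi)$ of a candidate with the best-of-$K$ reward of the behavior policy:

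$$
J_K(b)-J(\pi)\le\kappa_{K,m}\{\beta(\log m+\Gamma)+CL_m(\pi)\}. \tag{1}
$$

Here $C$ bounds $\pi/b$, $\Gamma$ measures reference–behavior mismatch, and $\kappa_{K,m}\le\max\{1,K/(m-1)\}$.

Larger groups bring $\kappa_{K,m}$ down to one but leave $C$ in place. If the class fits its target on all but an $\alpha$ fraction of prompts, Eq. (1) allows an error of order $C\alpha$. Importance weighting with enough data loses only $O(\alpha)$. We ask how far additional responses per prompt can close this gap.

The difficulty is that two kinds of error look alike in small groups. A good candidate may be wrong on many responses to a few prompts. A bad candidate may be wrong on a few rarely sampled responses to many prompts, and place its probability on those responses. Separating the two requires examining how errors occur together within a group.

We make three contributions, all for one round with a finite class, deterministic bounded rewards and bounded coverage. The lower bounds take $\beta\le1/4$ and allow an arbitrary behavior policy at each prompt.

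- **The minimax rate without behavior probabilities.** A group of size $m$ can do the work of a group of size about $m\min\{m,\log n\}$, and no learner does better (Theorem 4). The upper bound does not depend on the number of possible responses.
- **The value of a nearby reference.** For misspecification measured prompt by prompt, unlimited prompts and $\beta\log C\le1/4$, the optimal coefficient of a small $\alpha$ is $1+\min\{C,e^{2\Gamma}\}/m^2$ (Theorem 5).
- **The limits of GGPO and related losses.** The worst-case product of $C$ and $K/m$ in Eq. (1) can be replaced by their sum (Proposition 6). GGPO's minimizer does incur the factor $C$. For $m\le C/2$, no nonnegative contrast of adjusted rewards improves on $C/m$ (Proposition 7).

## 2 Related work

**Objectives based on adjusted rewards.** REBEL (Gao et al., 2024) and AGRO (Tang et al., 2025) use squared contrasts, and Fawkes and Hartford (2026) study a family of losses indexed by $f$-divergences. Huang et al. (2026) analyze on-policy squared-loss methods with reference resets. We study a fixed off-policy collection and a class that need not contain the target.

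**Misspecification under distribution shift.** Amortila, Cao and Krishnamurthy (2024) show that least squares multiplies misspecification by a density ratio. They remove this factor when the error is uniformly small. They also observe that proper learners cannot remove it when the error is only small on average. Lee et al. (2026) give an agnostic lower bound for arbitrary offline learners under a coverage budget.

Our term $C\alpha/k$ is an obstruction of this familiar kind, and our GGPO example adapts the least-squares example of Amortila et al. Our main case lies between their two settings: the error is uniform over responses and averaged over prompts. To our knowledge, the optimal dependence on group size in this case was not known.

**Unknown propensities and polynomial approximation.** Robins and Ritov (1997) show that propensities can be indispensable when covariates are rich. Lee and Weidner (2021) bound treatment effects by pooling a few observations per covariate value, which gives weights that are polynomials in the unknown propensity. Ma et al. (2022) use Chebyshev polynomials for off-policy evaluation in multi-armed bandits. Mohri, Schneider and Zhong (2026) use polynomial estimators to reduce group-size bias in fine-tuning.

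Our loss applies the approximate inclusion–exclusion idea of Linial and Nisan (1990) to intervals of adjusted rewards. Our lower bound uses moment matching as in Wu and Yang (2019). A logarithmic gain in effective sample size also appears in species prediction (Orlitsky, Suresh and Wu, 2016).

**Relation to GGPO.** We use the model of Zhang and Zhang (2026) and their monotonicity result $L_2\le L_m$ for $m\ge2$ (their Proposition 5). Our concentration step follows their Proposition 8. We do not address their multi-round guarantees.

## 3 From the regularized gap to the spread of adjusted rewards

Prompts and responses lie in finite sets of arbitrary size. Prompts have law $\rho$, and rewards $r(x,a)\in[0,1]$ are deterministic. The reference $\pi_{\rm ref}$, the behavior $b$ and all candidates are positive. Write $J(\pi)$ for expected reward and $J_K(b)$ for the expected maximum reward of $K$ behavior responses. Define

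$$
V(\pi)=J(\pi)-\beta\,\mathbb E_X\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad
R_\pi=r-\beta\log\frac{\pi}{\pi_{\rm ref}}.
$$

The Gibbs policy, proportional to $\pi_{\rm ref}e^{r/\beta}$, maximizes $V$. Its adjusted reward is constant at each prompt. We write $\operatorname{osc}$ for maximum minus minimum over responses, and $\Gamma$ for a uniform bound on $\operatorname{osc}\log(\pi_{\rm ref}/b)$.

A group consists of a prompt $X\sim\rho$, independent responses $a_1,\dots,a_m\sim b(\cdot\mid X)$, and their rewards. With $R_i=R_\pi(X,a_i)$, the GGPO loss is

$$
L_m(\pi)=\mathbb E\Big[\beta\log\Big(\frac1m\sum_ie^{R_i/\beta}\Big)-\frac1m\sum_iR_i\Big].
$$

Throughout, $m\ge2$, $M\ge2$ and $C\ge4$ are integers.

**Assumption 1 (Class and coverage).** The class $\Pi$ has at most $M$ members. Each $\pi\in\Pi$ satisfies $\pi\le Cb$ and $\operatorname{osc}R_\pi\le\Lambda$ at every prompt.

We compare an output with every covered policy, inside or outside the class:

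$$
G(\pi)=\max_{u\le Cb}V(u)-V(\pi).
$$

The best-of-$K$ policy $u_K$ satisfies $u_K\le Kb$, so $\mathrm{KL}(u_K\|\pi_{\rm ref})\le\log K+\Gamma$. Since $V(\pi)\le J(\pi)$,

$$
J_K(b)-J(\pi)\le V(u_K)-V(\pi)+\beta(\log K+\Gamma). \tag{2}
$$

For $K\le C$, the difference $V(u_K)-V(\pi)$ is at most $G(\pi)$. Bounds on $G$ therefore give best-of-$K$ guarantees.

Define the *spread* over $k\ge2$ behavior responses by

$$
S_k(\pi)=\mathbb E\Big[\max_{i\le k}R_i-\min_{i\le k}R_i\Big],\qquad
S_\infty(\pi)=\mathbb E_X\operatorname{osc}R_\pi.
$$

**Assumption 2 (Approximation).** For a given $k\in\{2,3,\dots,\infty\}$, some $\pi^\circ\in\Pi$ has $S_k(\pi^\circ)\le\alpha$.

The index $k$ describes the quality of the class and is separate from the sampled group size $m$. The case $k=2$ is an average error. The case $k=\infty$ holds whenever a candidate equals the Gibbs policy outside a set of prompts of mass $\alpha/\Lambda$. Note also that $L_m\le S_m\le S_\infty$.

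To relate gap and spread, put $p_t=b(R_\pi>t\mid X)$ and $\bar p_t=\min\{p_t,1-p_t\}$. For $1\le\lambda\le\infty$, with $\infty\cdot0=0$, let

$$
W_\lambda(\pi)=\mathbb E_X\int_{\mathbb R}\min\{1,\lambda\bar p_t\}\,dt.
$$

**Proposition 1 (Gap and spread).** Under Assumption 1, for every $\pi\in\Pi$, every finite $\lambda\ge1$ and every $\lambda'\in[1,\infty]$,

$$
G(\pi)\le W_C(\pi),\qquad
\tfrac17W_k(\pi)\le S_k(\pi)\le W_k(\pi),\qquad
W_\lambda(\pi)\le\max\{1,\lambda/\lambda'\}W_{\lambda'}(\pi).
$$

Thus the spread over $C$ responses bounds the gap with no coverage factor. Appendix A.1 gives the proof. The next section imitates a large-group spread with fewer responses.

## 4 The overlap loss

### 4.1 From ranges to overlaps

The construction needs a bounded polynomial that rises steeply from zero.

**Lemma 2 (Amplifying polynomial).** For each $d\ge1$ there is a polynomial $P_d(s)=\sum_{i=1}^dc_is^i$ with $\sum_i|c_i|\le2\cdot9^d$ and

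$$
\min\{1,d^2s\}\le P_d(s)\le5\min\{1,d^2s\}\qquad(0\le s\le1).
$$

Take $d$ disjoint blocks of $j\ge2$ responses from a group, where $dj\le m$. Let $I_i$ be the interval between the smallest and largest adjusted rewards in block $i$. Writing $|\cdot|$ for length, define the *overlap loss*

$$
\ell(\pi)=\sum_{i=1}^dc_i\,|I_1\cap\dots\cap I_i|. \tag{3}
$$

With the polynomials of Appendix A.1, the loss is $4|I_1|$ for $d=1$ and $17|I_1|-16|I_1\cap I_2|$ for $d=2$. For large $d$ it is negative on some groups. Like GGPO, it uses only adjusted rewards, ignores common shifts, and vanishes at the Gibbs policy.

### 4.2 An oracle inequality

The expectation of Eq. (3) is within constant factors of $W_\lambda$ with $\lambda=d^2j$. The loss therefore uses $dj$ responses to measure the spread over $d^2j$ responses. Its variance bound grows exponentially in $d$.

**Proposition 3 (Overlap-loss oracle inequality).** Suppose Assumptions 1 and 2 hold, with any $\beta>0$. Let $\hat\pi$ minimize the average of Eq. (3) over $\Pi$ on $n$ independent groups, and put $\lambda=d^2j$. With probability at least $1-\delta$,

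$$
G(\hat\pi)\le\max\Big\{1,\frac C\lambda\Big\}
\left[735\max\Big\{1,\frac\lambda k\Big\}\alpha+224\cdot81^d\,\frac{\Lambda\log(2M/\delta)}n\right].
$$

Appendix A.2 proves the proposition and chooses $d$.

## 5 The minimax gap without behavior probabilities

**Learners considered.** A *behavior-blind* learner receives $n$ independent groups, together with $\rho$, $\pi_{\rm ref}$, $\Pi$ and all numerical parameters. It has no other access to $b$ or $r$. It may randomize, estimate $b$ from the data, and return a policy outside $\Pi$. Define

$$
\mathfrak M_n=\inf_{\hat\pi}\ \sup\ \mathbb E\,G(\hat\pi).
$$

The infimum is over these learners. The supremum is over instances satisfying Assumptions 1 and 2 with $\Lambda=2$. This value of $\Lambda$ admits the Gibbs policy of every reward function with values in $[0,1]$.

**Theorem 4 (Minimax rate).** Let $0<\beta\le1/4$, $\alpha\in[0,1]$, $n\ge1$ and $h=\log(2+n\alpha/\log M)$. Up to universal constants,

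$$
\mathfrak M_n\asymp\min\left\{1,\ \alpha+\frac{C\alpha}{\min\{k,\ m^2,\ mh\}}+\Big(1+\frac Cm\Big)\frac{\log M}n\right\}.
$$

Minimizing the overlap loss attains the upper bound, with $d$ and $j$ chosen from $n,m,C,M,\alpha$. The lower bound uses binary rewards, three responses and $\Gamma\le\log C$. It also holds for the reward gap $J_C(b)-\mathbb EJ(\hat\pi)$.

**Interpretation of the theorem.** Each entry in the denominator is a different limit:

- The entry $k$ comes from the approximation assumption, which says little about responses rarer than $1/k$.
- The entry $m^2$ comes from identification. Groups reveal only $m$ moments of the behavior probabilities across prompts.
- The entry $mh$ comes from estimation. When errors are rare, $n$ prompts reveal only about $h$ of those moments.

The last two limits are the cost of not knowing $b$. If $b$ is known, an importance-weighted reward is bounded by $C$ and has variance at most $C$. By Bernstein's inequality, $n\ge C\alpha^{-2}\log M$ prompts then suffice to maximize $V$ over $\Pi$ to expected accuracy $O(\alpha)$. Proposition 1 gives a gap of $O((1+C/k)\alpha)$ for every $m$.

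For $k=\infty$ and small $\alpha$, a behavior-blind learner can match this only if $m\min\{m,h\}\gtrsim C$. With polynomially many prompts, it needs groups of order $C/\log C$.

**Reference–behavior mismatch.** A reference close to $b$ supplies approximate behavior probabilities. Let $\mathfrak M_n^\Gamma$ be the minimax gap when instances also satisfy $\operatorname{osc}\log(\pi_{\rm ref}/b)\le\Gamma$ for a known $\Gamma\ge0$.

**Theorem 5 (Nearby reference).** Let $k=\infty$, $\alpha\in[0,1]$ and $\beta\log C\le1/4$. Up to universal constants,

$$
\lim_{n\to\infty}\mathfrak M_n^\Gamma\asymp\min\left\{1,\ \alpha\Big(1+\frac{\min\{C,e^{2\Gamma}\}}{m^2}\Big)\right\}.
$$

The $e^{2\Gamma}$ upper bound weights the overlaps by learner-to-reference ratios. Appendices A.2 and A.3 prove the upper bounds of the two theorems, and Appendix B proves the lower bounds.

## 6 GGPO and other nonnegative losses

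We first find the correct order of the loss coefficient in Eq. (1).

**Proposition 6 (Additive best-of-$K$ bound).** Let $\beta>0$, $K\ge1$, $\pi\le Cb$ and $\kappa=\max\{1,K/(m-1)\}$. Then

$$
J_K(b)-J(\pi)\le\beta\{\log(4emK)+\Gamma\}+(C+\kappa)L_m(\pi),
$$

and $G(\pi)\le\beta\log16+2CL_m(\pi)$. Any bound of the first form whose additive term vanishes as $\beta\to0$ needs a temperature-independent loss coefficient of at least $\max\{C/4,(K-1)/(m-1)\}$.

The factor $C$ also affects which policy GGPO selects, even when the class contains a much better one. Call a function of $(R_1,\dots,R_m)$ a *nonnegative contrast* if it is nonnegative, ignores common shifts, and vanishes on constant vectors. Examples are the GGPO loss, the sample variance and the range.

**Proposition 7 (Limits of nonnegative contrasts).** Let $\beta\le1/4$ and $0<\alpha\le1/2$. Each claim below holds on some instance satisfying Assumptions 1 and 2 with $M=2$, $\Lambda=2$ and $k=\infty$.

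1. For every $m\ge2$, the unique minimizer of $L_m$ over $\Pi$ has $G\ge\frac14\min\{\frac12,C\alpha/7\}$. The same holds for AGRO's variance loss.
2. If $m\le C/2$, any given nonnegative contrast has a population minimizer over $\Pi$ with $G\ge\frac13\min\{\frac12,C\alpha/(11m)\}$.

The range is the case $d=1$ of the overlap loss, so Proposition 3 shows that it matches the second bound. Appendix C proves both propositions.

**Table 1.** Worst-case coefficient of $\alpha$ in $G$, up to constants, for $k=\infty$, $m\le C/2$, $\beta\le1/4$ and small $\alpha$. The GGPO upper bound has an additional term $\beta\log16$.

| Method | Prompts | Coefficient |
|---|---|---|
| GGPO | unlimited | $C$ |
| Best nonnegative contrast | unlimited | $C/m$ |
| Best behavior-blind learner | $n\ge\alpha^{-1}\log M$ | $1+C/(m\min\{m,h\})$ |
| Best behavior-blind learner | unlimited | $1+C/m^2$ |
| Importance weighting with known $b$ | unlimited | $1$ |

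## 7 Conclusion

Response groups can partly replace importance weights, and Theorem 4 determines the extent up to constants. In the worst case, GGPO's approximation error gains nothing from larger groups. When misspecification is measured prompt by prompt, the range gains a factor $m$. A signed loss gains a further $\min\{m,h\}$, until the coefficient reaches a constant.

These results are statistical, and we make no claim about optimizing the overlap loss in neural networks. The lower bounds use a large prompt set on which the behavior policy varies arbitrarily. Behavior policies from a small known family, and training over several rounds, remain to be studied.

## Appendix A. Proofs of the upper bounds

We omit the prompt in pointwise calculations. Let $T_d$ be the Chebyshev polynomial. From $T_d(\cosh z)=\cosh(dz)$,

$$
T_d\Big(\frac{1+s}{1-s}\Big)=\cosh\big(2d\operatorname{artanh}\sqrt s\big)\qquad(0<s<1). \tag{4}
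$$

### A.1 Spread and the amplifying polynomial

*Proof of Proposition 1.* Write $R=R_\pi$. For any policy $u$, we have $\mathbb E_uR=V(u)+\beta\,\mathrm{KL}(u\|\pi)$ and $\mathbb E_\pi R=V(\pi)$. Hence

$$
V(u)-V(\pi)\le\int[u(R>t)-\pi(R>t)]\,dt\le\int\min\{u(R>t),\pi(R\le t)\}\,dt. \tag{5}
$$

If $u,\pi\le Cb$, the last integrand is at most $\min\{1,C\bar p_t\}$. This proves the first claim.

For finite $k$, the probability that $k$ responses fall on both sides of $t$ is $s_k(t)=1-p_t^k-(1-p_t)^k$. Thus $S_k=\mathbb E_X\int s_k(t)\,dt$.

This event requires a response on the less likely side. It occurs whenever the first response is on the more likely side and another is not. Therefore

$$
\min\{1,k\bar p_t\}\ge s_k(t)\ge\tfrac12\big(1-e^{-k\bar p_t/2}\big)\ge\tfrac17\min\{1,k\bar p_t\}. \tag{6}
$$

For $k=\infty$, positivity of $b$ gives $S_\infty=W_\infty$. The third claim holds pointwise for the integrands. ∎

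*Proof of Lemma 2.* Put $s_0=1/(4d^2)$, $y(s)=(1+s_0-2s)/(1-s_0)$ and $\tau=T_d(y(0))$. Eq. (4) gives $\tau\ge\cosh1>3/2$. Define

$$
P_d(s)=\frac{\tau-T_d(y(s))}{\tau-1}.
$$

On $[s_0,1]$ we have $|y|\le1$, so $1\le P_d\le(\tau+1)/(\tau-1)<5$. On $[0,s_0]$, $P_d$ increases from $0$ to $1$ and is concave, because $T_d$ is convex on $[1,\infty)$. Thus $P_d(s)\ge\min\{1,4d^2s\}$.

Markov's polynomial inequality states that a degree-$d$ polynomial bounded in absolute value by $B$ on $[0,1]$ has derivative at most $2d^2B$ there. Applied to $P_d-5/2$, it gives $P_d(s)\le5d^2s$.

The sum of absolute coefficients is a submultiplicative norm, and $y$ has norm at most $13/3$. By induction, the recurrence $T_{i+1}(y)=2yT_i(y)-T_{i-1}(y)$ bounds the norm of $T_i(y(s))$ by $9^i$. Since $P_d(0)=0$ and $\tau-1>1/2$, we obtain $\sum_i|c_i|\le2\cdot9^d$. ∎

### A.2 Generalization and the choice of blocks

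*Proof of Proposition 3.*

**Step 1: Compute the expected loss.** The blocks are independent given the prompt. For almost every $t$, the probability that $t\in I_1\cap\dots\cap I_i$ is therefore $s_j(t)^i$. Hence

$$
\mathcal L(\pi):=\mathbb E\,\ell(\pi)=\mathbb E_X\int P_d(s_j(t))\,dt.
$$

Lemma 2 and Eq. (6) give

$$
\tfrac17W_\lambda(\pi)\le\mathcal L(\pi)\le5W_\lambda(\pi),\qquad \mathbb E|I_1|\le\mathcal L(\pi). \tag{7}
$$

**Step 2: Bound the sampling error.** Every intersection lies in $I_1$, so $|\ell|\le2\cdot9^d|I_1|\le2\cdot9^d\Lambda$. With $B=4\cdot81^d\Lambda$, it follows that $\mathbb E\ell^2\le B\mathcal L$ and $|\ell-\mathcal L|\le B$.

Let $\hat{\mathcal L}$ be the empirical average and put $z=\log(2M/\delta)$. Bernstein's inequality and a union bound show that, with probability at least $1-\delta$, every candidate satisfies

$$
|\hat{\mathcal L}-\mathcal L|\le\sqrt{\frac{2B\mathcal Lz}n}+\frac{2Bz}{3n}\le\frac{\mathcal L}2+\frac{2Bz}n.
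$$

On this event, $\mathcal L(\hat\pi)\le3\mathcal L(\pi^\circ)+8Bz/n$.

**Step 3: Return to the gap.** Proposition 1 and Eq. (7) give

$$
G(\hat\pi)\le7\max\{1,C/\lambda\}\mathcal L(\hat\pi),\qquad
\mathcal L(\pi^\circ)\le35\max\{1,\lambda/k\}\alpha.
$$

Substitution proves the claim. ∎

*Proof of the upper bound in Theorem 4.* Put $N=n\alpha/\log M$. If $m\ge C$, take $d=1$ and $j=C$, so that $\lambda=C$. Otherwise let $d$ be the largest integer with

$$
2d\le m,\qquad dm\le C,\qquad81^{d-1}\le\max\{1,N\}.
$$

The value $d=1$ qualifies. Take $j=\lfloor m/d\rfloor$, so that $dm/2\le\lambda\le dm$.

Since $d+1$ violates one of the conditions, $d\ge\min\{m/4,\ C/(2m),\ h/5\}$. In both cases, therefore,

$$
\lambda\le C,\qquad\lambda\ge\tfrac1{10}\min\{C,m^2,mh\},\qquad\lambda\ge\tfrac12\min\{C,m\}.
$$

We also have $81^d(\log M)/n\le81\max\{\alpha,(\log M)/n\}$. Integrating Proposition 3 over $\delta$ gives

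$$
\mathbb E\,G(\hat\pi)\lesssim\frac{C\alpha}k+\frac C\lambda\Big(\alpha+\frac{\log M}n\Big).
$$

The two lower bounds on $\lambda$, together with $G(\hat\pi)\le\Lambda=2$, finish the proof. ∎

### A.3 A nearby reference

*Proof of the upper bound in Theorem 5.* The limit exists because the minimax gap is nonincreasing in $n$. Theorem 4 gives the bound involving $C$, so it remains to prove the bound involving $e^{2\Gamma}$.

Split each group into $d=\lfloor m/2\rfloor$ pairs $(a_i,a_i')$. Let $I_i$ be the interval between $R_\pi(a_i)$ and $R_\pi(a_i')$. For $\pi,u\in\Pi$, define

$$
\omega=e^{-\Gamma}\frac{u+\pi}{2\pi_{\rm ref}},\qquad
\ell(\pi,u)=\sum_{i=1}^dc_i\,\omega(a_1)\cdots\omega(a_i)\,|I_1\cap\dots\cap I_i|.
$$

Its expectation is $\mathcal L(\pi,u)=\mathbb E_X\int P_d(\tilde s_t)\,dt$, where $\tilde s_t=\mathbb E[\omega(a_1)\mathbf 1\{t\in I_1\}\mid X]$.

Since $e^{-\Gamma}\le b/\pi_{\rm ref}\le e^\Gamma$,

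$$
e^{-2\Gamma}\,\frac{u+\pi}2\le\omega b\le\frac{u+\pi}2.
$$

The right inequality gives $\tilde s_t\in[0,1]$ and $\omega\le C$. Because $\tilde s_t$ vanishes outside the interval spanned by $R_\pi$, Lemma 2 gives $\mathcal L(\pi,u)\le5S_\infty(\pi)$.

The left inequality gives

$$
2e^{2\Gamma}\tilde s_t\ge u(R_\pi>t)(1-p_t)+\pi(R_\pi\le t)p_t\ge\min\{u(R_\pi>t),\pi(R_\pi\le t)\}.
$$

By Eq. (5) and Lemma 2,

$$
V(u)-V(\pi)\le\max\{1,2e^{2\Gamma}/d^2\}\,\mathcal L(\pi,u).
$$

Choose $\hat\pi\in\Pi$ to minimize the maximum over $u\in\Pi$ of the empirical loss. The $M^2$ losses are bounded in absolute value by $2(9C)^d\Lambda$, so their averages converge uniformly over instances. Thus $\mathbb E\,\mathcal L(\hat\pi,\pi^\circ)\le5\alpha+o(1)$.

Finally, $G(\hat\pi)=G(\pi^\circ)+V(\pi^\circ)-V(\hat\pi)$, and $G(\pi^\circ)\le W_C(\pi^\circ)\le S_\infty(\pi^\circ)\le\alpha$. Since $d\ge m/3$, the claim follows. ∎

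## Appendix B. Proofs of the lower bounds

### B.1 A reduction to two measures

The responses are $\{+,-,0\}$. Put $D=\lfloor\log_2M\rfloor$, and write $|\mu|$ for the mass of a measure $\mu$.

**Lemma 8 (Reduction).** Suppose that $\pi_{\rm ref}(+)=\pi_{\rm ref}(-)$ and $\beta\log(1/\pi_{\rm ref}(+))\le2/7$. Let $\mu,\nu$ be finitely supported nonnegative measures on $[2/C,1/2]$, with $w=|\mu|+|\nu|\in(0,1]$. Assume that

$$
4\int\min\{1,kq\}\,d\nu\le\alpha,\qquad
\Delta:=\sum_{i=1}^m\left|\int\binom miq^i(1-q)^{m-i}\,d(\mu-\nu)\right|\le\frac D{8n}. \tag{8}
$$

Then for every behavior-blind learner there is an instance, satisfying Assumptions 1 and 2 with $\Lambda=2$, on which

$$
\mathbb E\,G(\hat\pi)\ge w/7,\qquad J_C(b)-\mathbb EJ(\hat\pi)\ge w/15.
$$

At each prompt, $b$ is either $\pi_{\rm ref}$ or $(q/2,q/2,1-q)$ with $q$ in the support of $\mu+\nu$.

*Proof.*

**Step 1: Construct random instances.** Use $D$ cells of $Q$ prompts, each prompt having mass $w/(DQ)$. One further prompt has mass $1-w$ and zero rewards. There, $b$ and all candidates equal $\pi_{\rm ref}$.

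Each cell prompt has a type $(\sigma,q)$ with $\sigma\in\{+,-\}$. Its reward is $\mathbf 1\{a=\sigma\}$ and its behavior policy is $(q/2,q/2,1-q)$. Every response has behavior probability at least $1/C$, so every policy is covered at these prompts.

For each $v\in\{+,-\}^D$, define a candidate by $\pi_v(a)\propto\pi_{\rm ref}(a)e^{\mathbf 1\{a=v_l\}/\beta}$ on cell $l$. Up to a constant, its adjusted reward is $\mathbf 1\{a=\sigma\}-\mathbf 1\{a=v_l\}$. Hence Assumption 1 holds.

Draw $v$ uniformly, and then draw the types independently. In cell $l$, type $(v_l,q)$ has probability $\mu(\{q\})/w$ and type $(-v_l,q)$ has probability $\nu(\{q\})/w$. The objects $\rho$, $\pi_{\rm ref}$ and $\Pi$ do not depend on these draws.

The spread of $\pi_v$ is zero at prompts of the first type and at most $2\min\{1,kq\}$ at prompts of the second. By Eq. (8), $S_k(\pi_v)$ has mean at most $\alpha/2$. The law of large numbers shows that Assumption 2 holds with probability $1-o(1)$ as $Q\to\infty$.

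**Step 2: Compare neighboring sign vectors.** Add an independent test prompt. With probability at least $1-(n+1)^2/Q$, no cell prompt occurs twice among the $n+1$ draws. Up to an $o(1)$ change in expected reward, we may therefore give every draw a fresh type. The groups are then independent given $v$.

Flipping $v_l$ exchanges $\mu$ and $\nu$ on cell $l$. A group from this cell containing only the response $0$ has the same probability under both signs. A group with $i\ge1$ responses in $\{+,-\}$ reveals $\sigma$. Given $i$ and $\sigma$, the rest of the group has a law that depends on neither $q$ nor $v$.

Summing over $i$ and $\sigma$ shows that the two laws of one group have total variation distance $\Delta/D$. For $n$ groups, the distance is at most $1/8$.

**Step 3: Bound the reward.** Fix a test prompt in cell $l$. We have $\hat\pi(+)+\hat\pi(-)\le1$, and flipping $v_l$ changes the expectation of either term by at most $1/8$. Averaging over $v$ gives

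$$
\mathbb E\,\hat\pi(v_l)\le\tfrac9{16},\qquad\mathbb E\,\hat\pi(-v_l)\le\tfrac9{16}.
$$

Whether the test prompt has $\sigma=v_l$ is independent of $v$ and the data. Hence some instance satisfying both assumptions has $\mathbb EJ(\hat\pi)\le9w/16+o(1)$.

The covered policy that plays $\sigma$ on cell prompts and $\pi_{\rm ref}$ elsewhere has $V\ge5w/7$. Also, $J_C(b)\ge(1-1/e)w$ and $V(\hat\pi)\le J(\hat\pi)$. Since $\frac57-\frac9{16}>\frac17$ and $1-\frac1e-\frac9{16}>\frac1{15}$, both claims hold for large $Q$. ∎

### B.2 Matching moments with unequal masses

**Lemma 9 (Moment matching).** Let $d\ge1$, $q_1\ge4q_0>0$ and $w>0$. There are finitely supported nonnegative measures $\mu,\nu$ on $[q_0,q_1]$ with equal moments of orders $1,\dots,d$ and

$$
|\mu|+|\nu|=w,\qquad|\nu|\le2wd^2q_0/q_1.
$$

*Proof.* Let $f(q)=T_d\big((q_1+q_0-2q)/(q_1-q_0)\big)$. There are points $q_0=x_0<\dots<x_d=q_1$ with $f(x_i)=(-1)^i$. The Lagrange weights for evaluation at zero are

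$$
\gamma_i=\prod_{l\ne i}\frac{x_l}{x_l-x_i}.
$$

The weight $\gamma_i$ has sign $(-1)^i$, and $\sum_i\gamma_ig(x_i)=g(0)$ for every polynomial $g$ of degree at most $d$.

Let $\mu$ and $\nu$ be the positive and negative parts of $\sum_i\gamma_i\delta_{x_i}$. Taking $g(q)=q^l$ matches the moments. Taking $g=1$ and $g=f$ gives

$$
|\mu|-|\nu|=1,\qquad|\mu|+|\nu|=\cosh(2z),\qquad z=d\operatorname{artanh}\sqrt{q_0/q_1},
$$

by Eq. (4). The fraction of the total mass in $\nu$ is therefore

$$
\tfrac12(1-\operatorname{sech}2z)\le z^2\le2d^2q_0/q_1.
$$

Rescaling to total mass $w$ completes the proof. ∎

For $\alpha>0$, the choice

$$
w=\min\Big\{1,\ \frac{\alpha q_1}{8d^2q_0}\Big\} \tag{9}
$$

gives $4|\nu|\le\alpha$. The first condition in Eq. (8) then holds for every $k$.

### B.3 Proof of the lower bound in Theorem 4

Take $\pi_{\rm ref}$ uniform. Then $\beta\log3<2/7$, and the instances of Lemma 8 have $\Gamma\le\log C$. It suffices to obtain each term of the rate separately, truncated at one. Steps 2–4 are needed only when $\alpha>0$.

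**Step 1: The statistical term.** Take $\nu=0$ and $\mu=w\delta_{2/C}$. Then $\Delta\le w\min\{1,2m/C\}$, so Eq. (8) holds with

$$
w=\min\Big\{1,\ \frac D{8n}\max\Big\{1,\frac C{2m}\Big\}\Big\}.
$$

This gives the statistical term because $D\ge\frac12\log M$.

**Step 2: The terms $\alpha$ and $C\alpha/k$.** Take $\mu=\nu=(w/2)\delta_{2/C}$. Then $\Delta=0$, and Eq. (8) holds with

$$
w=\min\Big\{1,\ \frac\alpha2\max\Big\{1,\frac C{2k}\Big\}\Big\}.
$$

**Step 3: The term $C\alpha/m^2$.** If $C<16$, Step 2 covers this term. Otherwise use Lemma 9 with $d=m$, $q_0=2/C$ and $q_1=1/2$. Each integrand in $\Delta$ has degree $m$ and vanishes at zero, so $\Delta=0$. Eq. (9) gives $w=\min\{1,C\alpha/(32m^2)\}$.

**Step 4: The term $C\alpha/(mh)$.** Set

$$
d=\lceil\log_2(2+8n\alpha/D)\rceil=O(h),\qquad q_0=\frac2C,\qquad q_1=\frac d{12m}.
$$

It suffices to obtain $C\alpha/(md)$. If $d>m$, Step 3 does so. If $q_1<4q_0$, then $C/(md)<96$ and Step 2 does so. Otherwise apply Lemma 9. Eq. (9) gives $w=\min\{1,C\alpha/(192md)\}$.

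It remains to bound $\Delta$. The first moments agree, so for $l\ge1$ both $\int q^l\,d\mu$ and $\int q^l\,d\nu$ are at most

$$
q_1^{l-1}\int q\,d\nu\le q_1^l|\nu|.
$$

Expand

$$
\binom miq^i(1-q)^{m-i}=\sum_{l=i}^m(-1)^{l-i}\binom ml\binom liq^l.
$$

The moments of orders $1,\dots,d$ cancel. Therefore

$$
\Delta\le|\nu|\sum_{l>d}\binom ml(2q_1)^l
\le\alpha\sum_{l>d}\Big(\frac{2emq_1}l\Big)^l
\le\alpha2^{-d}\le\frac D{8n}.
$$

Lemma 8 applies in each step. The largest of the four bounds is within a universal factor of the stated rate. ∎

### B.4 Proof of the lower bound in Theorem 5

Put $\theta=\min\{e^\Gamma,\sqrt{C/2-1}\}\ge1$, and set

$$
\pi_{\rm ref}(+)=\pi_{\rm ref}(-)=\frac1{2(1+\theta)},\qquad q_0=\frac1{1+\theta^2}\ge\frac2C,\qquad q_1=\frac12.
$$

Then $\pi_{\rm ref}(+)\ge1/C$, so the temperature condition of Lemma 8 holds.

For $q\in[q_0,q_1]$, the behavior odds of $\{+,-\}$ lie in $[\theta^{-2},1]$. The reference odds are $\theta^{-1}$. Hence $\operatorname{osc}\log(\pi_{\rm ref}/b)\le\log\theta\le\Gamma$.

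The choice $\mu=\nu=(\alpha/4)\delta_{1/2}$ gives a lower bound of order $\alpha$. Since $\theta^2\ge\frac14\min\{C,e^{2\Gamma}\}$, this suffices when $\theta^2<7$.

Otherwise $q_1\ge4q_0$. Lemma 9 with $d=m$ and Eq. (9) give $\Delta=0$ and $w\ge\min\{1,\alpha\theta^2/(16m^2)\}$. Both bounds hold for every $n$, which proves the claim. ∎

## Appendix C. Proofs for GGPO and nonnegative contrasts

*Proof of Proposition 6.* We work at one prompt and then average. As in Eq. (5),

$$
V(u)-V(\pi)\le(\mathbb E_uR-\mathbb E_bR)+(\mathbb E_bR-\mathbb E_\pi R).
$$

**Step 1: The learner side.** The GGPO loss of a pair is

$$
\beta\log\cosh\frac{R_1-R_2}{2\beta}\ge\tfrac12\big(|R_1-R_2|-\beta\log4\big)_+.
$$

By symmetry, $\mathbb E(R_1-R_2-\beta\log4)_+\le L_2\le L_m$. Changing the law of the second response from $b$ to $\pi\le Cb$ gives

$$
\mathbb E_bR-\mathbb E_\pi R\le\beta\log4+CL_m.
$$

Changing the law of the first response gives the same bound on $\mathbb E_uR-\mathbb E_bR$ for $u\le Cb$. This proves the bound on $G$.

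**Step 2: The best-of-$K$ side.** The selected response is one of $K$ draws, so

$$
u_K(R>t)\le1-(1-p_t)^K\le\kappa\big[1-(1-p_t)^{m-1}\big].
$$

Integrating over $t\ge R_m+\beta\log(em)$, for an independent behavior draw $R_m$, gives

$$
\mathbb E_{u_K}R-\mathbb E_bR\le\beta\log(em)+\kappa\,\mathbb E\Big(\max_{i<m}R_i-R_m-\beta\log(em)\Big)_+.
$$

Let $A=\beta\log(\frac1m\sum_ie^{R_i/\beta})$ and $\phi(z)=e^z-z-1$. Since $\max_iR_i\le A+\beta\log m$, the positive part is at most

$$
(A-R_m-\beta)_+\le\beta\phi\big((R_m-A)/\beta\big).
$$

The average over $i$ of $\beta\phi((R_i-A)/\beta)$ is exactly the GGPO group loss. By exchangeability, the right side has expectation $L_m$. Adding Step 1 and using Eq. (2) proves the reward bound.

**Step 3: Necessity.** Take one prompt with responses $\{0,1\}$, $r(a)=a$ and $\pi=\pi_{\rm ref}$, so that $R=r$.

If $\pi$ is uniform and $b(0)=1/C$, then $L_m\le1/C$ and $J_K(b)-J(\pi)\ge1/4$. If instead $\pi=b$ and $b(1)=p$, then $L_m\le(m-1)p$ and the reward gap is $(K-1)p+O(p^2)$. Let $\beta\to0$ in both examples, and then let $p\to0$ in the second. ∎

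*Proof of Proposition 7.* In both examples, any remaining mass goes to a zero-reward prompt where all policies equal the reference. Elsewhere $b\ge1/C$, so every policy is covered there.

**Part 1.** Use responses $\{0,1\}$, $r(a)=a$ and a uniform reference. Prompt $x_1$ has mass $\alpha$ and uniform behavior. Prompt $x_2$ has mass $w=\min\{1/2,C\alpha/7\}$ and $b(0)=1/C$.

The candidate $\pi^\circ$ is uniform at $x_1$ and Gibbs at $x_2$, so $S_\infty(\pi^\circ)=\alpha$. The candidate $\pi'$ is Gibbs at $x_1$ and uniform at $x_2$. For every $m\ge2$,

$$
L_m(\pi^\circ)\ge L_2(\pi^\circ)\ge\frac\alpha2\Big(\frac12-\beta\log2\Big)>\frac\alpha7\ge\frac wC\ge L_m(\pi').
$$

The last inequality holds because a log-mean-exp of rewards is at most one. The prompt-averaged variances of the two candidates are $\alpha/4$ and at most $w/C$, respectively. Both losses therefore select $\pi'$, and

$$
G(\pi')\ge w\big(\tfrac12-\beta\log2\big)\ge w/4.
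$$

**Part 2.** Use the prompt types of Lemma 8, with one cell, a uniform reference, and candidates $\pi_+$ and $\pi_-$. One prompt has type $(+,2/C)$ and mass $w=\min\{1/2,C\alpha/(11m)\}$. Another has type $(-,1/m)$ and mass $\alpha/2$. Then $S_\infty(\pi_+)=\alpha$.

At each prompt, the candidate with the correct sign has zero loss. Up to a shift, the other has adjusted rewards $1,-1,0$ with probabilities $q/2,q/2,1-q$. Its expected loss is therefore

$$
F(q)=\sum_{i=1}^mf_i\,q^i(1-q)^{m-i},\qquad f_i\ge0,
$$

with the same coefficients for both signs. Comparing terms, and using $2/C\le1/m$ and $(1-1/m)^{m-1}\ge1/e$, gives

$$
F(1/m)\ge\frac C{2em}F(2/C).
$$

Since $4e<11$, we obtain $(\alpha/2)F(1/m)\ge wF(2/C)$. Thus $\pi_-$ is a minimizer. It earns reward at most $1/3$ at the first prompt, so

$$
G(\pi_-)\ge w\big(1-\beta\log3-\tfrac13\big)\ge w/3.\qquad∎
$$
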